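# Structured spinners with learned signs: optimal depth for linear layers and rotations

Claude

*Autonomous unpublished manuscript*

## Abstract

A structured spinner alternates Hadamard transforms with diagonal matrices, which usually hold either random signs or learned real numbers. We ask what it can represent when the diagonals hold *learned signs*, so that the model has no real parameters at all. We determine the required depth up to constant factors in two settings.

i) To reproduce a layer with $n$ inputs and $m$ outputs on a $d$-dimensional subspace to accuracy $\varepsilon$, the depth
$$\Theta\Big(1+\Big(\frac{md}{n}+\frac1{\log n}\Big)\log\frac1\varepsilon\Big)$$
is necessary and sufficient in the worst case. This holds for $m,d\le n^{1-\gamma}$ and $\log(1/\varepsilon)\le n^{\gamma/4}$, with $\gamma>0$ fixed.

ii) To reproduce a rotation on a $d$-dimensional subspace to spectral error $\varepsilon$, the required depth is $\Theta(d\log(1/\varepsilon))$, for all $d\le n$ and all $\varepsilon\le1/2$. In particular, every orthogonal matrix is within $0.01$ of a product of $O(n)$ signed Hadamard matrices.

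Neither construction enlarges the dimension.

## 1 Introduction

Dense linear layers account for much of the time and memory used by learning systems. Bojarski et al. [1] proposed replacing them by *structured spinners*, of which the main example is $HD_3HD_2HD_1$. Here $H$ is the Hadamard matrix and the $D_i$ are diagonal.

They study two regimes. In the random regime, a diagonal can consist of signs and then costs $n$ bits. In the adaptive regime, it consists of real numbers fitted to a task. Their Theorem 5 shows that one real diagonal, placed after two random sign diagonals, can reproduce any $m\times n$ matrix exactly on a $d$-dimensional subspace. For Hadamard spinners, its probability bound is informative only when $md=O(\sqrt n/\log^2n)$.

We combine the two regimes and ask: **how deep must a spinner be if its diagonals are learned, but may contain only signs?**

Such a model has no continuous parameter to solve for. Flipping one sign changes the matrix by $2$ in spectral norm, so a real-valued solution cannot simply be rounded. Counting shows that a layer supplies at most $n$ bits about the target. The question is whether a constant fraction of those bits can be put to use.

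Our contributions are as follows.

- **A depth law for fully connected layers (Theorem 1).** Each additional layer buys $\Theta(\min\{n/(md),\log n\})$ bits of precision. For $md\ge n/\log n$, the counting bound is attained. Below that threshold, it is overtaken by an arithmetic obstruction, and the resulting bound is attained as well. At fixed accuracy, bounded depth suffices up to $md=\Theta(n)$.
- **A depth law for rotations (Theorem 2).** Depth $\Theta(d\log(1/\varepsilon))$ is necessary and sufficient to carry one orthonormal $d$-frame to another. No factor $\log d$ is lost to the accumulation of errors.

## 2 Related work

Products of diagonal matrices and a fixed transform are well studied when the diagonals are continuous. Huhtanen and Perämäki [2] factor a generic complex matrix into at most $2n-1$ circulant and diagonal matrices. López-Pastor, Lundeen and Marquardt [3] realize every unitary of even order $n$ with $6n+1$ phase masks separated by Fourier transforms, and Girouard and Quesada [4] improve the constant. Rounding the phases and summing the errors costs $\Theta(\log(n/\varepsilon))$ bits per phase and does not produce sign masks.

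The closest discrete results concern quantum circuits, where a sign diagonal is called a Boolean phase oracle. Building on Irani et al. and on Rosenthal, Gosset, Kothari and Wu [5] approximate any unit vector by a geometrically weighted sum of vectors $D_2HD_1He_0$. They realize the sum using ancillary qubits. Their extension to $d$ columns uses Householder reflections at precision $\varepsilon/d$. Berry, Rawat, Simon and Low [6] obtain optimal gate counts for arbitrary unitaries, again with ancillas.

Each ancilla doubles the dimension, and these circuits may act on individual qubits. A spinner has fixed width and only the global transform $H$. We know of no earlier sharp depth bound in this model. From this literature we borrow the recursion that repeatedly approximates a rescaled residual [5, 6].

Recent results on randomized Hadamard embeddings include those of Yang [7] and of Sun and Xu [8]. We need a different statement, namely an $\ell_1$ lower bound holding on every block of a partition at once. We prove it using an estimate of Rudelson and Vershynin [9], the splitting argument of Krahmer and Ward [10], and a truncation argument in the style of Koltchinskii and Mendelson [11]. Other borrowed tools are credited where they appear.

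## 3 The family of *sign spinners*

Throughout, $n$ is a power of two and logarithms have base two. Coordinates are numbered from $0$ and identified with their binary expansions. The matrix $H$ has entries $n^{-1/2}(-1)^{x\cdot y}$. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_*$ for the nuclear norm. A *$d$-frame* is a matrix with $d$ orthonormal columns. Rows of matrices are treated as column vectors, and the Gram matrix of rows $v_i$ is $\sum_i v_iv_i^T$. The letters $c,C$ denote positive absolute constants.

**Definition 1 (sign spinner).** A sign spinner of depth $k\ge1$ is a matrix
$$S=HD_k\cdots HD_2HD_1,$$
where each $D_i$ is diagonal with entries $\pm1$. The set of sign spinners of depth at most $k$ is denoted by $\mathcal S_k$. Note that $|\mathcal S_k|\le2^{nk+1}$.

It is convenient to work with more flexible operations. A *register* $E$ is a set of evenly many index bits, grouped into pairs. An *$E$-fiber* is a set of coordinates obtained by fixing all bits outside $E$. On a fiber, define
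$$F_E(x,y)=2^{-|E|/2}(-1)^{\omega(x,y)},\qquad \omega(x,y)=\sum_{\text{pairs }\{i,j\}}(x_iy_j+x_jy_i).$$
This is a symmetric orthogonal matrix with a constant first column. We write $F$ when the register is clear.

> **Steps.** A step either applies a sign diagonal, or applies $F_E$ to some chosen $E$-fibers and the identity to the others.
>
> **Circuits.** A circuit of length $k$ is a product of $k$ steps.
>
> **Shifts.** A shift is a coordinate permutation $(x,y)\mapsto(x\oplus f(y),y)$. Here $x$ is the content of a register, $y$ consists of the remaining bits, and $f$ is arbitrary.

**Lemma 1.** *Every step belongs to $\mathcal S_{14}$. Every shift is a circuit of length $3$.*

It therefore suffices to construct short circuits.

### 3.1 Running circuits side by side

A circuit on a subcube of coordinates is also a circuit of the same length on $\mathbb R^n$, acting as the identity elsewhere. It can be run on any collection of parallel subcubes at no extra cost. Steps are symmetric involutions, so the transpose of a circuit has the same length.

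### 3.2 The role of three building blocks

The construction for fully connected layers has three components.

*Mixing* divides a large part of the space into blocks of $O(d)$ coordinates, each of which sees every direction of the data subspace.

*Digit extraction* chooses the signs in one block so that their signed sum approximates a prescribed linear functional to constant accuracy. Thus $O(d)$ signs supply one binary digit for all $d$ weights of one output.

*Weighting* adds the digits with coefficients $\frac12,\frac14,\dots$. A bounded number of layers generates $\Theta(\log n)$ of these coefficients exactly.

Extraction accounts for the term $md/n$ in the depth law, and weighting accounts for the term $1/\log n$.

## 4 Theoretical results

All proofs are in the Supplement.

### 4.1 Fully connected layers

Let $M\in\mathbb R^{m\times n}$ be a weight matrix, and let a $d$-frame $U\in\mathbb R^{n\times d}$ span the data. Only $A=MU$ affects the outputs. As in [1], we compare $M$ with the first $m$ rows of $\sqrt n\,S$. Let $P_m$ select those rows.

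**Definition 2 (target).** A matrix $A\in\mathbb R^{m\times d}$ is a target if its rows have norm at most $\sqrt d$ and $\|A\|\le\sqrt n/30$.

These conditions only fix the scale: every matrix has a nonzero multiple that is a target. The first says that the weights in each row have mean square at most one. The second is necessary up to its constant, since $\|\sqrt n\,P_mSU\|\le\sqrt n$.

Let $K(n,m,d,\varepsilon)$ be the least $k$ such that, for every $d$-frame $U$ and every target $A$, some $S\in\mathcal S_k$ makes every row of $\sqrt n\,P_mSU-A$ have norm at most $\varepsilon\sqrt d$.

**Theorem 1 (depth law for layers).** *Let $0<\gamma<1$ and $n\ge n_0(\gamma)$. Suppose that $1\le m,d\le n^{1-\gamma}$ and $1\le\log(1/\varepsilon)\le n^{\gamma/4}$. Then*
$$c\Big[1+\Big(\frac{md}n+\frac1{\log n}\Big)\log\frac1\varepsilon\Big]\le K(n,m,d,\varepsilon)\le C\Big[1+\Big(\frac{md}n+\frac1{\gamma\log n}\Big)\log\frac1\varepsilon\Big].$$

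**Corollary 1.** *In this range, with $\gamma$ fixed, bounded depth suffices if and only if $md\log(1/\varepsilon)=O(n)$ and $\varepsilon\ge n^{-O(1)}$.*

**Remark 1.** For $md\ge n$, the spinner occupies $O(md\log(1/\varepsilon))$ bits, the same order as a quantized copy of $A$ alone. The factorization $AU^T$ would also have to store the $nd$ entries of $U$. The spinner acts directly on inputs in $\mathbb R^n$ without storing them.

**Remark 2.** The lower bound involving $md/n$ holds for every subspace. The one involving $1/\log n$ is proved for coordinate subspaces.

### 4.2 Rotations

We now keep all $n$ outputs, so no coordinate is available as scratch space. Let $K_{\rm rot}(n,d,\varepsilon)$ be the least $k$ such that, for any two $d$-frames $U,V\in\mathbb R^{n\times d}$, some $S\in\mathcal S_k$ satisfies $\|SU-V\|\le\varepsilon$.

**Theorem 2 (depth law for rotations).** *For all $n\ge16$, $1\le d\le n$ and $0<\varepsilon\le1/2$,*
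$$\frac d8\log\frac1\varepsilon\le K_{\rm rot}(n,d,\varepsilon)\le C\,d\log\frac1\varepsilon .$$

Taking $d=n$ shows that sign spinners encode the whole orthogonal group with $O(\log(1/\varepsilon))$ bits per matrix entry. Up to the constant, no encoding of any kind does better. Taking $d=1$ shows that the depth needed to carry one unit vector near another does not depend on the dimension.

**Remark 3 (scope).** These are representation theorems, and their constants are large. We report no experiments and make no claim about gradient-based training. We do not determine $K$ outside the range of Theorem 1.

---

# Supplementary Material

## A Proof of Lemma 1

On one pair of bits, $F=I-2vv^T$ with $v=\frac12(1,-1,-1,-1)^T$. Let $Z=\operatorname{diag}(1,1,1,-1)$. Both matrices are reflections, and their unit normals have inner product $\pm\frac12$. Hence $(FZ)^3=I$, that is, $ZFZFZ=F$.

The Hadamard matrix of order four is $H_4=XF$, where $X$ exchanges the two bits and commutes with $F$ and $Z$. Therefore $H_4(H_4Z)^3=F$.

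Let $\Delta$ be the tensor product of $Z$ on each pair of $E$ and the identity on the other bits. The fourth power of the one-bit Hadamard matrix is $I$, so
$$H(H\Delta)^3=F_E\otimes I.$$
This is a spinner of depth $4$.

Let $\Delta'$ equal $\Delta$ on the chosen fibers and $I$ elsewhere. Then $\Delta'(F_E\otimes I)\Delta'(F_E\otimes I)\Delta'$ equals $F_E$ on the chosen fibers and $I$ elsewhere. A sign diagonal $D=H(HD)$ has depth at most $2$, so the total depth is at most $14$.

Finally, a shift equals $(F_E\otimes I)\operatorname{diag}\big((-1)^{\omega(f(y),x)}\big)(F_E\otimes I)$. This is the identity behind the Bernstein–Vazirani algorithm. ∎

## B Proof of Theorem 1

Throughout this section, $n$ is sufficiently large in terms of $\gamma$. The upper bound extracts digits from one part of the space and stores them in another. Extraction removes energy from the first part, and we must show that this never exhausts any direction of the data.

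### B.1 Probabilistic tools

We use the following known results.

**(T1) Talagrand's inequality** [12]. If $f$ is convex and $\lambda$-Lipschitz, and $\sigma$ is a vector of independent uniform signs, then
$$\mathbb P\big[|f(\sigma)-\mathbb Ef(\sigma)|>t\big]\le Ce^{-ct^2/\lambda^2}.$$

**(T2) Flat rows** [13]. Let $U\in\mathbb R^{N\times d}$ be a frame with $d\ge\log^2N$. Let $G$ be orthogonal with entries $\pm N^{-1/2}$, and let $D$ be a uniform sign diagonal. With probability $1-o(1)$, all rows of $GDU$ have norm at most $2\sqrt{d/N}$. Indeed, each row norm is convex and $N^{-1/2}$-Lipschitz in the signs and has mean square $d/N$, so (T1) applies.

**(T3) Matrix Freedman inequality** [14]. Let $X_i$ be a finite adapted sequence of $d\times d$ matrices with $0\preceq X_i\preceq RI$ and $\sum_i\mathbb E_{i-1}X_i\preceq I$. For $0<t\le1$,
$$\mathbb P\Big[\Big\|\sum_i(X_i-\mathbb E_{i-1}X_i)\Big\|\ge t\Big]\le2d\,e^{-t^2/(3R)}.$$
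This form follows because both the increments and the predictable variation have norm at most $R$. We always have $R=O(n^{-\gamma})$, so the deviation is $o(1)$ with probability $1-o(1)$.

**(T4) Rudelson–Vershynin estimate** [9, Section 3]. For $F$ of order $N$ and a uniform sign diagonal $D$,
$$\mathbb E\max_{|T|\le s}\|(FDF)_{T,T}\|\le C\sqrt{s/N}\,\log^2N.$$
This is their bound for Rademacher sums of rank-one matrices, applied to the rows of $\sqrt N F$.

### B.2 The lower bound

Fix any frame $U$. Draw the rows $A_a$ of $A$ independently and uniformly from the ball of radius $\sqrt d$. Then $\mathbb EA_aA_a^T\preceq I$. Applying (T3) to $A_aA_a^T/n$ shows that $A$ is a target with probability at least $1/2$. By comparing volumes, a fixed $S$ approximates $A$ with probability at most $\varepsilon^{md}$. Thus $2^{nK+1}\varepsilon^{md}\ge1/2$, or
$$K\ge\frac{md}n\log\frac1\varepsilon-\frac2n.$$

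Next, let $U$ consist of the first $d$ columns of $I$. Let the first row of $A$ have all entries equal to $2\varepsilon$, and let the other rows vanish. This is a target, and any approximation to it has an entry in $[\varepsilon,3\varepsilon]$.

If $S$ has depth $k$, then $n^{k/2}S$ is an integer matrix. So the nonzero entries of $\sqrt n\,S$ have magnitude at least $n^{-(k-1)/2}$. Hence
$$K\ge1+\frac{2\log(1/(3\varepsilon))}{\log n}.$$
Together with $K\ge1$, these two inequalities give the lower bound.

### B.3 The three building blocks

Assume for now that $\log^2n\le d\le n^{1-\gamma}$. Let $N\in\{n/4,n/8\}$ be a power of four. Let $b$ be the least power of four with $b\ge10^5d$, and put
$$\rho=3\sqrt{d/N}.$$
Write the coordinate $iN/b+\beta$ of $\mathbb R^N$ as $(i,\beta)$, where $0\le i<b$ and $0\le\beta<N/b$. *Block* $\beta$ consists of the $b$ coordinates with second index $\beta$.

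**Lemma 2 (mixing).** *Let $V\in\mathbb R^{N\times d}$ satisfy $I/32\preceq V^TV\preceq I$. There is a circuit $R$ of length $O(1)$ such that the rows $v_{i,\beta}$ of $RV$ satisfy*
$$\|v_{i,\beta}\|\le2\sqrt{d/N},\qquad\sum_{i<b}|\langle v_{i,\beta},x\rangle|\ge\frac{b\,\|x\|}{24\sqrt N}\tag{1}$$
*for all indices and all $x\in\mathbb R^d$.*

*Proof.* Write $V=U(V^TV)^{1/2}$ with $U$ a frame. The second factor has singular values in $[1/6,1]$. It therefore suffices to treat $U$, with $4$ in place of $24$.

Let $\mathcal N$ be a $\frac1{10}$-net of the unit sphere in the column space of $U$, with $|\mathcal N|\le21^d$. Set $r=\lceil d\log n\rceil$ and $s=\lceil n^{1-\gamma/2}\rceil$, so that $r\log n=o(s)$.

*Stage 1: spreading.* By (T4), there is $B=FD_0F$ whose principal submatrices of order at most $2s$ have norm at most $1/4$. Split $x\in\mathcal N$ as $x'+x''$, where $x'$ contains its $s$ largest entries in magnitude. For every sign diagonal $D_1$, any $r$ coordinates of $BD_1x'$ have norm at most $1/4$.

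Now take $D_1$ uniform. Since $\|x''\|_\infty\le s^{-1/2}$, Hoeffding's inequality gives
$$\mathbb P\big[|\langle y,BD_1x''\rangle|>1/8\big]\le2e^{-s/128}$$
for each unit vector $y$. Take a union bound over $\mathcal N$ and over $\frac12$-nets of the unit spheres of all $r$-dimensional coordinate subspaces. There are at most $21^d(5N)^r=e^{o(s)}$ pairs $(x,y)$.

So for some $D_1$, any $r$ coordinates of each $BD_1x''$ have norm at most $1/4$. Then any $r$ coordinates of $BD_1x$ have norm at most $1/2$, for all $x\in\mathcal N$.

*Stage 2: an $\ell_1$ bound.* Let $v=BD_1x$ with $x\in\mathcal N$. Outside its $r$ largest entries, $v$ has squared norm at least $3/4$ and entries of magnitude at most $r^{-1/2}$. Take $D_2$ uniform and condition on its signs at those $r$ positions.

As a function of the remaining signs, $N^{-1/2}\|FD_2v\|_1$ is convex and $r^{-1/2}$-Lipschitz. For a Rademacher sum $Y$ and a constant $a$, symmetry and Khintchine's inequality give
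$$\mathbb E|a+Y|\ge\mathbb E|Y|\ge(\mathbb EY^2/2)^{1/2}.$$
So the function has mean at least $\sqrt{3/8}>0.6$. By (T1), it is at least $1/2$ except with probability $Ce^{-cr}$.

A union bound over $\mathcal N$, together with (T2), gives $D_2$ for which $U'=FD_2BD_1U$ has rows of norm at most $2\sqrt{d/N}$ and satisfies
$$N^{-1/2}\|U'x\|_1\ge\tfrac12-\tfrac1{10}=\tfrac25\qquad\text{for all unit }x\in\mathbb R^d.$$

*Stage 3: sampling.* Apply the shift $(i,\beta)\mapsto(i,\beta\oplus\tau_i)$ to the rows of $U'$, with independent uniform $\tau_i$. Fix $\beta$ and put $Y_i=\sqrt N\,v_{i,\beta}$. These vectors are independent, and the average of their laws is the law of a uniformly chosen row of $\sqrt N\,U'$.

Let $\psi(t)=\min(|t|,5)$. Since $\psi(t)\ge|t|-t^2/20$, every unit vector $x$ satisfies
$$\frac1b\sum_i\mathbb E\psi(\langle Y_i,x\rangle)\ge\frac25-\frac1{20}.$$
Let $Z$ be the supremum over unit $x$ of the absolute deviation of $\frac1b\sum_i\psi(\langle Y_i,x\rangle)$ from its mean. Symmetrization and contraction [12], with independent uniform signs $\sigma_i$, give
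$$\mathbb EZ\le\frac4b\,\mathbb E\Big\|\sum_i\sigma_iY_i\Big\|\le4\sqrt{d/b}\le\frac1{20}.$$

Changing one $Y_i$ changes $Z$ by at most $5/b$. McDiarmid's inequality gives $\mathbb P[Z>1/10]\le e^{-cb}$. Since $b\ge\log^2n$, some shift has $Z\le1/10$ in every block. For that shift, $\frac1b\sum_i|\langle Y_i,x\rangle|\ge1/4$ for all blocks and all unit $x$. ∎

**Lemma 3 (digit extraction).** *Suppose the rows $v_i$ of a block satisfy (1), and let $y\in\mathbb R^d$ have $\|y\|\le2\rho$. There is a distribution on signs $\sigma_i$ for which $\xi=y-b^{-1/2}\sum_i\sigma_iv_i$ satisfies*
$$\|\xi\|\le\rho\ \text{ always},\qquad\mathbb E\,\xi\xi^T\preceq\frac2b\sum_iv_iv_i^T.$$

*Proof.* By (1), the convex set $\{b^{-1/2}\sum_it_iv_i:|t_i|\le1\}$ has support function at least $\frac1{24}\sqrt{b/N}\ge2\rho$ on the unit sphere. It therefore contains $y$. Choose the corresponding $t_i$, and draw independent signs with $\mathbb E\sigma_i=t_i$.

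Then $\mathbb E\xi\xi^T\preceq b^{-1}\sum_iv_iv_i^T$, and $\mathbb E\|\xi\|^2\le4d/N<\rho^2/2$. So the event $\|\xi\|\le\rho$ has probability at least $1/2$. Condition on it. ∎

**Lemma 4 (weighting).** *Let $J$ be a power of four and let $t\ge1$ be an integer. Index coordinates by $(p,j)$, where $0\le p<4^tJ$ and $0\le j<J$. There is a circuit $W$ of length $O(1+J/t)$ such that $w=We_0$ satisfies $w_{0,j}=2^{-j-1}$ for every $j$.*

*Proof.* First consider $2t$ bits $z=(x,y)$, with $x,y\in\{0,1\}^t$ and $x_i$ paired with $y_i$. For $x\ne0$, let $i(x)\in\{1,\dots,t\}$ be the position of the first nonzero bit of $x$. Let $D$ have entry $(-1)^{y_{i(x)}}$ when $x\neq0$, and entry $1$ when $x=0$.

The entry of $FDFe_0$ at $(x',0)$ is the average of $(-1)^{x'\cdot y}D_{(x,y)}$ over all $(x,y)$. Averaging over $y$ first shows that this entry equals:

- $\mathbb P[i(x)=i]=2^{-i}$, if $x'$ is the $i$-th unit string;
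- $\mathbb P[x=0]=2^{-t}$, if $x'=0$.

Now work in the subcube $j=0$, and write $p=(h,z)$ with $0\le h<J$. Start from $e_0$ and apply $FDF$ on the fiber $h=0$. Then, for $h=1,\dots,\lceil J/t\rceil-1$, do two things. First apply a shift of the $h$-register, active only where $z=0$, that moves $(h-1,0)$ to $(h,0)$. Then apply $FDF$ on fiber $h$.

By induction, just before this shift the only nonzero entry with $z=0$ is $2^{-ht}$, at $(h-1,0)$, and all fibers from $h$ onward vanish. Stage $h$ thus creates the entries $2^{-ht-1},\dots,2^{-ht-t}$ at positions with $z\ne0$. Later stages leave them alone.

We obtain distinct positions $p_j$ carrying $2^{-j-1}$, for $0\le j<J$. Two more shifts map $(p_j,0)\mapsto(p_j,j)\mapsto(0,j)$ for all $j$ at once. ∎

### B.4 The upper bound

**Reductions.** The construction below needs only $\log(1/\varepsilon)=O(n^{\gamma/4})$. If $d<\log^2n$, extend $U$ to a frame with $\log^2n$ columns, pad $A$ with zeros, and replace $\varepsilon$ by $\varepsilon/\log n$. Since $m\log^2n/n\le1/\log n$, this changes the claimed bound by at most a constant factor. So assume $d\ge\log^2n$. By adding zero rows, also assume that $m$ is a power of four with $m\le4n^{1-\gamma}$.

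Let $J$ be the least power of four with $J\ge\log(9/\varepsilon)$, and let $t=\lfloor\frac\gamma8\log n\rfloor$. Take $W$ and $w$ from Lemma 4, and put
$$\nu=4^tJ^2m=O(n^{1-\gamma/4}).$$

The leading two or three index bits divide the coordinates into zones of $N$ consecutive *positions*. Call zone $0$ the *store* and zone $1$ the *reservoir*. For any set of positions, one shift exchanges the store and the reservoir at exactly those positions. Its effect on the other zones is irrelevant.

Index the first $\nu$ positions by $(p,j,a)$, with $(p,j)$ as in Lemma 4 and $0\le a<m$. Order them so that $(0,j,a)$ is position $jm+a$. We apply all operations to $U$ from the left and follow its rows.

**Preparation.** We make four choices, of total depth $O(1)$.

1. By (T2), apply $HD$ so that all rows have norm at most $2\sqrt{d/n}$.
2. At each position, add an independent uniform string to the zone bits. This takes at most two shifts. The reservoir rows are then independent, and their Gram matrix has mean $(N/n)I\succeq I/8$. By (T3), some outcome has reservoir Gram matrix at least $I/16$.
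3. Within the store, shift the leading $\log(N/\nu)$ position bits by an independent uniform string for each value of the remaining bits. The first $\nu$ rows are then independent, with expected Gram matrix at most $(\nu/N)I$. By (T3), some outcome makes their Gram matrix at most $10^{-6}I$.
4. Call these rows $u_{p,j,a}$, and put $g_a=\sum_{p\ne0}\sum_jw_{p,j}u_{p,j,a}$. Giving the rows random signs yields $\mathbb E\|g_a\|^2\le4d/n$. Different values of $a$ use disjoint rows, so we can choose signs with $\|g_a\|^2\le4d/n$ for every $a$.

Using Cauchy–Schwarz and $\|w\|=1$ for the second bound, we now have
$$\|g_a\|\le2\sqrt{d/n},\qquad\sum_ag_ag_a^T\preceq10^{-6}I.\tag{2}$$

**Digits.** We will place a row $z_{j,a}$ at each store position $(0,j,a)$, without changing any other store position. At the end we apply $W^T$ to the indices $(p,j)$, for all $a$ in parallel. Row $a$ of the result is
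$$g_a+\sum_{j<J}2^{-j-1}z_{j,a}.\tag{3}$$
Define recursively
$$y_{0,a}=2\big(A_a/\sqrt n-g_a\big),\qquad\xi_{j,a}=y_{j,a}-z_{j,a},\qquad y_{j+1,a}=2\xi_{j,a}.$$
By (2), $\|y_{0,a}\|\le6\sqrt{d/n}\le2\rho$. Suppose each $z_{j,a}$ is a signed sum supplied by Lemma 3 for the vector $y_{j,a}$. Then $\|\xi_{j,a}\|\le\rho$ and $\|y_{j+1,a}\|\le2\rho$, so the recursion can continue.

The sum (3) telescopes to $A_a/\sqrt n-2^{-J}\xi_{J-1,a}$. After multiplication by $\sqrt n$, the error in each row is at most
$$\sqrt n\,2^{-J}\rho\le9\cdot2^{-J}\sqrt d\le\varepsilon\sqrt d.$$

**Rounds.** Write each position $jm+a<mJ$ as $(h,\beta)$, meaning $hN/b+\beta$. Round $h$ fills all such positions with first index $h$. There are $L=\lceil mJb/N\rceil\le b$ rounds. Each has three parts and length $O(1)$.

1. Apply Lemma 2 to the reservoir.
2. Go through the positions $(h,\beta)$ of this round in increasing order. For the corresponding pair $(j,a)$, draw signs $\sigma_{i,\beta}$ by applying Lemma 3 to block $\beta$ and the vector $y_{j,a}$. This vector is already known, because digit $(j-1,a)$, if it exists, has an earlier position. Use arbitrary signs in unused blocks.
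3. Multiply reservoir row $(i,\beta)$ by $\sigma_{i,\beta}(-1)^{\omega(h,i)}$, and apply $F$ to the $i$-register of the reservoir. Row $(h,\beta)$ becomes $b^{-1/2}\sum_i\sigma_{i,\beta}v_{i,\beta}$, which we take as $z_{j,a}$. Exchange the store and the reservoir at the positions of this round.

**The reservoir is not exhausted.** It remains to verify the hypothesis of Lemma 2 in every round. The reservoir Gram matrix $G$ is always at most $I$, since the whole matrix remains a frame. Only the exchanges alter $G$. They remove the rows $z_{j,a}$ and bring in other rows, so
$$G\succeq I/16-\sum z_{j,a}z_{j,a}^T,$$
where the sum runs over the digits produced so far.

Let $\Xi=\sum\xi_{j,a}\xi_{j,a}^T$, over the same digits. Since $zz^T\preceq2yy^T+2\xi\xi^T$, the recursion and (2) give
$$\sum z_{j,a}z_{j,a}^T\preceq2\sum_ay_{0,a}y_{0,a}^T+10\,\Xi\preceq8\Big(\frac1{30}+10^{-3}\Big)^2I+10\,\Xi\preceq\frac I{100}+10\,\Xi.$$
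Thus $\|\Xi\|\le1/500$ implies $G\succeq I/32$.

Stop the process if a round would begin with $\|\Xi\|>1/500$, and set all later $\xi$ to zero. By Lemma 3, the conditional expectations of the terms $\xi\xi^T$ in one round sum to at most $(2/b)G\preceq(2/b)I$. Over all rounds, their sum has norm at most
$$2L/b\le2mJ/N+2/b=o(1).$$
Each term has norm at most $\rho^2\le72n^{-\gamma}$. By (T3), the final $\Xi$ has norm at most $1/500$ with probability $1-o(1)$. On that event the process never stops early. Fix one such outcome.

**Depth.** Preparation, the rounds and $W^T$ have total length
$$O\Big(1+L+\frac Jt\Big)=O\Big(1+\frac{mdJ}n+\frac J{\gamma\log n}\Big).$$
Since $J=O(\log(1/\varepsilon))$, Lemma 1 completes the proof. ∎

## C Proof of Theorem 2

We first approximate block-diagonal matrices with small blocks, and then a single reflection. Finally we multiply reflections and repair the few directions in which error has accumulated.

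### C.1 Small blocks

Call an orthogonal matrix *local* if it is block diagonal with respect to the fibers of a four-bit register. The next proof uses the four-square idea of [15] and a denominator reduction of the kind used in [16].

**Lemma 5.** *For $0<\delta\le1/2$, every local matrix is within $\delta$ of a circuit of length $O(\log(1/\delta))$.*

*Proof.* First let $n=16$. The NOT, controlled-NOT and Toffoli gates are shifts, and they generate all even permutations of the sixteen coordinates [17]. Applying $F$ on a single two-bit fiber is a reflection whose normal has four entries $\pm\frac12$. Conjugating by signs and even permutations shows that every reflection with such a normal is a circuit of bounded length.

Let $x\in\mathbb Z^{16}$ have $\|x\|^2=4^s$, with $s\ge1$. Its number of odd entries is divisible by four. Choose four odd entries, and a sign vector $\sigma$ supported on them with $\langle\sigma,x\rangle\equiv2\pmod4$. This is possible because the inner product is even and flipping one sign changes it by $2$ modulo $4$. The reflection
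$$x\mapsto x-\tfrac12\langle\sigma,x\rangle\sigma$$
makes those four entries even.

After at most four reflections, all entries are even and we can divide by two. By induction, a circuit $W$ of length $O(s)$ maps $2^{-s}x$ to some $\pm e_i$. The reflection with normal $2^{-s}x$ is then $W^T(I-2e_ie_i^T)W$, which has length $O(s)$.

Now let $u$ be a unit vector supported on two coordinates. Round those entries of $2^su$ toward zero, obtaining $x_1,x_2$. Then
$$0\le4^s-x_1^2-x_2^2\le2^{s+2}.$$
By Lagrange's theorem, this difference is a sum of four squares. Put their roots in four other coordinates. The resulting $x$ has $\|x\|^2=4^s$ and $\|2^{-s}x-u\|^2\le6\cdot2^{-s}$.

By Givens elimination, every matrix in $O(16)$ is a product of boundedly many reflections whose normals are supported on two coordinates. Taking $s=O(\log(1/\delta))$ settles the case $n=16$.

For general $n$, construct such a circuit for each block. Four bits admit only boundedly many types of step: sign diagonals, and one type for each register. Cycle through the types, and let each block perform its next step when that type comes up. This runs all the circuits together at a constant-factor cost. The spectral error is the largest error of a block. ∎

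### C.2 One vector

The next lemma is a form of the de Leeuw–Kahane–Katznelson theorem. We include Nazarov's argument [18] to fix the constant.

**Lemma 6.** *Let $F=F_E$ and $\alpha=\sin(\pi/18)$. For every unit vector $u$ on an $E$-fiber, there are diagonal matrices $T_1,T_2$ with entries in $[-1,1]$ such that $T_2FT_1Fe_0=\alpha u$.*

*Proof.* Put $\chi_i(x)=(-1)^{\omega(i,x)}$, let $\mathbb E$ denote the average over $x$, and let $\Phi$ be an antiderivative of $\arctan$. Choose signs $\sigma_i$ that maximize $\mathbb E\Phi(g)$, where $g=\sum_i\sigma_i|u_i|\chi_i$.

Let $\tilde g$ be obtained by flipping $\sigma_i$. Since $\Phi''(t)=1/(1+t^2)$, Taylor's formula gives
$$\Phi(\tilde g)-\Phi(g)\ge-2\sigma_i|u_i|\chi_i\arctan g+\frac{2u_i^2}{1+g^2+\tilde g^2}.$$
The left side has nonpositive mean, and $\mathbb Eg^2=\mathbb E\tilde g^2=1$. Jensen's inequality therefore yields
$$|\mathbb E[\chi_i\arctan g]|\ge|u_i|/3.$$

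Take $T_1=\operatorname{diag}(\frac2\pi\arctan g)$. The $i$-th entry of $FT_1Fe_0$ has magnitude at least $\frac2{3\pi}|u_i|\ge\alpha|u_i|$. Choose $T_2$ to rescale it to $\alpha u_i$. ∎

**Lemma 7.** *Let $n\ge16$ and $0<\delta\le1/2$. For every unit vector $u\in\mathbb R^n$, some circuit $W$ of length $O(\log(1/\delta))$ satisfies $\|We_0-u\|\le\delta$.*

*Proof.* By Lemma 5, it suffices to map $e_0$ exactly to $u$ using boundedly many steps and local matrices.

Split the bits into a register $E$ and two or three spare bits. Let $\Pi$ project onto the fiber where the spare bits vanish. A local matrix moves $u$ into that fiber, by acting separately on each group of coordinates with the same $E$-part. So assume $\Pi u=u$.

Take $T_1,T_2$ from Lemma 6. Let $R_j$ be the local matrix that rotates the $j$-th spare bit through an angle with cosine $(T_j)_{xx}$, where $x$ is the content of $E$. Put $V=R_2(F_E\otimes I)R_1(F_E\otimes I)$. Then $\Pi Ve_0=\alpha u$, so
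$$Ve_0=u\sin\theta+u'\cos\theta,\qquad\theta=\pi/18,$$
for some unit vector $u'\in\ker\Pi$.

We finish by amplitude amplification [19]. The matrix
$$\Gamma=V(2e_0e_0^T-I)V^T(I-2\Pi)$$
rotates the plane spanned by $u'$ and $u$ through the angle $2\theta$, from $u'$ toward $u$. Since $9\theta=\pi/2$, we get $\Gamma^4Ve_0=u$. Both factors in parentheses are sign diagonals. ∎

### C.3 The upper bound

Put $\delta=\varepsilon^2/16$. By Lemma 7, every reflection $I-2uu^T$ has a *substitute*
$$I-2ww^T=W(I-2e_0e_0^T)W^T,\qquad w=We_0.$$
It is a circuit of length $O(\log(1/\varepsilon))$, and it differs from the reflection by at most $4\delta$ in nuclear norm.

By Householder elimination, there is a product $Q$ of at most $d$ reflections with $QU=V$. For orthogonal $S$, define
$$\phi(S)=\operatorname{tr}(I-SQ^T)=\tfrac12\|S-Q\|_F^2\ge0.$$
Start with $S$ equal to the product of the substitutes. Telescoping in nuclear norm gives
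$$\phi(S)\le\|S-Q\|_*\le4d\delta=d\varepsilon^2/4.$$

Suppose that $\|S-Q\|>\varepsilon$. Then $SQ^T$ has an eigenvalue $\lambda$ with $|1-\lambda|>\varepsilon$. If $\lambda=-1$, an associated invariant line contributes $2$ to $\phi(S)$. Otherwise, an associated real invariant plane contributes $|1-\lambda|^2$. In both cases the contribution exceeds $\varepsilon^2$.

Let $R$ invert $SQ^T$ on this line or plane and fix its orthogonal complement. Then $R$ is a product of at most two reflections, and $\phi(RS)\le\phi(S)-\varepsilon^2$. Let $\tilde R$ be the product of their substitutes. We have
$$\phi(\tilde RS)\le\phi(RS)+\|\tilde R-R\|_*\le\phi(S)-\varepsilon^2+8\delta=\phi(S)-\varepsilon^2/2.$$

Replace $S$ by $\tilde RS$ and repeat. Since $\phi\ge0$, this happens at most $d/2$ times. The final $S$ is a product of at most $2d$ substitutes and satisfies $\|SU-V\|\le\|S-Q\|\le\varepsilon$. By Lemma 1, its depth is $O(d\log(1/\varepsilon))$.

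### C.4 The lower bound

Fix $U$, and put $k=K_{\rm rot}(n,d,\varepsilon)$ and $d'=\min(d,n/2)$. Every $B\in\mathbb R^{(n/2)\times d'}$ with $\|B\|\le1$ is the upper-left corner of a $d$-frame. To see this, place $(I-B^TB)^{1/2}$ and zeros below $B$, and then add orthonormal columns.

The corners of the matrices $SU$, for $S\in\mathcal S_k$, therefore form an $\varepsilon$-cover of the unit ball of a normed space of dimension $nd'/2\ge nd/4$. Comparing volumes gives $2^{nk+1}\varepsilon^{nd/4}\ge1$. Since $n\ge16$ and $\varepsilon\le1/2$,
$$k\ge\frac d4\log\frac1\varepsilon-\frac1n\ge\frac d8\log\frac1\varepsilon.\qquad∎$$
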